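# Does It Pay to Mix Skill Levels in Crowdsourcing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A requester hires independent workers of known accuracy to answer a binary question whose two answers are equally likely. We study thick markets, where any number of workers of each skill level can be hired at a constant price per worker, and ask what she gains by mixing levels. The optimal committee can need every level on offer. Nevertheless, we prove that a simple majority drawn from a single level always earns at least $8/9$ of the optimal utility, whatever the levels, prices and reward. It also earns at least $1/(1+\sigma)$ of the optimum if no member of an optimal committee receives more than a share $\sigma$ of its wages. The main tool is an inequality for random signed sums that is an equality for every odd majority.

**Keywords:** Optimal strategy · Weighted majority · Crowdsourcing system

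## 1 Introduction

A crowdsourcing platform usually offers workers at several skill levels and charges more for the better ones. A requester can spend her money on a few experts, on a large crowd, or on a mixture whose votes she weights by skill.

Liu, Shen and Shen [7] derive the optimal auction for this problem when the question is binary. Using it requires a search over mixed committees. They show that evaluating one committee is #P-hard, and their search takes time $O(2^Ln^{2L})$ for $n$ workers and $L$ levels. Hiring from one level is much simpler, since the requester only chooses a committee size and counts votes.

In this paper, we ask what the mixing is worth. If workers are scarce, the requester has to combine whoever is available. We therefore consider thick markets, where each level has unlimited supply at a constant price. Even there the answer is unclear, because votes can be complements and parity matters. The subadditivity lemma of [7] guarantees only that one level earns $1/L$ of the optimum.

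We keep the voting model of [7] and prove the following about thick markets.

- One level always earns at least $8/9$ of the optimal utility. The fraction tends to $1$ as the largest wage share in the optimal committee tends to $0$ (Theorem 3).
- If committee sizes may be real numbers, every committee is nearly matched by copies of one of its members at the same total price. The relative loss vanishes as the committee's accuracy approaches $1/2$ (Corollary 1).
- Mixing can be strictly better, and for every $L$ the unique optimum can contain all $L$ levels (Section 6).

We do not determine the best constant in the first result. Our bounds place it between $8/9$ and $0.997$.

### 1.1 Related Works

Nitzan and Paroush [10] find the optimal rule for aggregating independent votes. Berend and Kontorovich [3] bound its error, and Avital et al. [1] estimate its advantage over guessing up to constant factors. Selecting workers from a finite pool is studied in [4], and the trade-off between the number and the quality of voters in [6].

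The closest economic results are asymptotic. Moscarini and Smith [8] show that one large-deviation exponent governs the value of a large sample. Baker [2] considers several sources and shows that, as information becomes cheap, few sources suffice, with one being enough for two states. To our knowledge, no guarantee independent of $L$ was known that holds for all rewards and prices, including those that call for a handful of workers.

Our analysis also relates to bounds on the mean absolute value of a random signed sum. Yu [13] shows that it differs from the Gaussian value by $O(\beta^2)$ when the normalized coefficients are at most $\beta$. Lemma A.1 of [14] gives an inequality for bounded coefficients that is tight for odd sums of equal terms. Both impose one common bound on the coefficients. Our Theorem 1 instead compares each coefficient with its own freely chosen share, which is what arbitrary prices require. Related inequalities with odd majorities as the equality cases are conjectured in [15], and we do not claim to settle them.

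We use three classical ideas: the Margulis–Russo formula (see [11]), integration of a multilinear extension along a path [12], and the crossing criterion of Karlin and Novikoff [5].

## 2 Model

The true answer is $+1$ or $-1$ with equal probability. The requester receives $R>0$ if she is right and $-R$ otherwise. A *thick market* has $L$ levels, each with an accuracy in $(1/2,1)$, a positive price and unlimited supply.

A committee $C$ is a finite collection of workers. Member $i$ has price $c_i$ and is correct with probability $a_i$, independently of the other members and of the true answer. Let $A(C)$ be the accuracy of the best aggregation rule. The *gain* and the *utility* of $C$ are

$$g(C)=2A(C)-1,\qquad U(C)=R\,g(C)-c(C),\qquad\text{where } c(C)=\sum_{i\in C}c_i .$$

Let $U^*$ be the maximum utility. It is attained because only finitely many committees cost at most $R$.

**Definition 1 (Homogeneous Committee).** *A committee is homogeneous if it is empty or consists of an odd number of workers of one level. The best utility of such a committee is $U^{\rm hom}$.*

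Even sizes would add nothing, by [7, Lemma 3].

The *weight* of worker $i$ is $w_i=\frac12\ln\frac{a_i}{1-a_i}$, and his *edge* is $\varepsilon_i=2a_i-1=\tanh w_i$. We write $\mathbb E$ for expectation over uniform $r\in\{\pm1\}^n$. We write $\mathbb E_\theta$ when the $r_i$ are independent with means $\tanh\theta_i$. This distribution has density $\prod_i e^{\theta_ir_i}\operatorname{sech}\theta_i$ with respect to the uniform one.

**Definition 2 (Voting Rule).** *A voting rule is a nondecreasing function $f:\{\pm1\}^n\to[-1,1]$ with $f(-r)=-f(r)$. Its value is the expected announced answer.*

By symmetry we may take the true answer to be $+1$, so the gain of $f$ is $\mathbb E_wf$. The rule $\operatorname{sgn}(\sum_iw_ir_i)$, with $\operatorname{sgn}0=0$, is optimal and attains $g(C)$ [10].

## 3 Problem Analysis

Let $D_if(r)$ be half the increase in $f$ when $r_i$ changes from $-1$ to $+1$. It lies in $[0,1]$ and does not depend on $r_i$. Put $I_i=\mathbb E[D_if]=\mathbb E[r_if]$.

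**Lemma 1.** *For a voting rule $f$, the mean $\mathbb E_\theta f$ is affine in $\tanh\theta_i$ with slope in $[0,1]$. Moreover,*

$$\frac{\partial}{\partial\theta_i}\mathbb E_\theta f=\operatorname{sech}\theta_i\cdot\prod_{j=1}^n\operatorname{sech}\theta_j\cdot\mathbb E\Big[D_if\cdot\cosh\Big(\sum_{j\ne i}\theta_jr_j\Big)\Big].\tag{1}$$

*Proof.* The function $f-r_iD_if$ does not depend on $r_i$, so the slope is $\mathbb E_\theta[D_if]$. Multiplying by $\operatorname{sech}^2\theta_i$ and inserting the density gives (1) with $\exp$ in place of $\cosh$. Since $f$ is odd, $D_if$ is even. Averaging over $r$ and $-r$ gives (1). □

**Observation 1 (Crossing).** *Let $p,q$ be probability densities on $[0,\infty)$. Suppose that $p\le q$ before some $t_0\in[0,\infty]$ and $p\ge q$ after it. Then $\int_0^tp\le\int_0^tq$ for all $t$.*

*Proof.* Integrate over $[0,t]$ if $t\le t_0$, and over $[t,\infty)$ otherwise. □

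### 3.1 Simple Case of One Level

For real $\nu\ge0$, define

$$m(\nu)=\Big(\int_0^\infty\operatorname{sech}^{\nu+1}t\,dt\Big)^{-1}=\frac{2\,\Gamma(\frac\nu2+1)}{\sqrt\pi\,\Gamma(\frac{\nu+1}2)},\qquad G(\nu,w)=m(\nu)\int_0^w\operatorname{sech}^{\nu+1}t\,dt .$$

Consider the majority of an odd number $n$ of workers of weight $w$. Here $D_if$ vanishes unless the other votes split evenly. By (1), the derivative of the gain in $w$ is $\mathbb E|r_1+\dots+r_n|\cdot\operatorname{sech}^{n+1}w$. The gain rises from $0$ to $1$, so it equals $G(n,w)$, and $m(n)=\mathbb E|r_1+\dots+r_n|$. For other $\nu$, the function $G$ is the usual beta interpolation, which we read as the gain of a committee of real size $\nu$.

The Gamma formula gives

$$m(1)=1,\qquad m(\nu+2)=\frac{\nu+2}{\nu+1}\,m(\nu),\qquad m(\nu)\,m(\nu+1)=\frac2\pi(\nu+1).\tag{2}$$

Differentiating both sides in $w$ verifies that

$$G(n+2,w)-G(n,w)=\frac{m(n)}{n+1}\tanh w\,\operatorname{sech}^{n+1}w .\tag{3}$$

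By (2), these increments decrease along the odd integers. The best odd size at price $c$ is therefore the first at which (3) is at most $2c/R$.

We will compare all committees with the distribution function

$$\Psi(z)=\int_0^ze^{-\pi t^2/4}\,dt .$$

**Lemma 2.** *Let $\nu\ge1$, $w>0$ and $z=w\,m(\nu)$. Then:*

*(a) $\frac2\pi(\nu+\frac12)\le m(\nu)^2\le\frac2\pi(\nu+\frac35)$;*

*(b) $G(\nu,w)\ge\tanh z\ge\Psi(z)/1.043$;*

*(c) $\int_0^w\operatorname{sech}^{\nu+1}t\,dt\ge\Psi(z)\sqrt{\pi/(2\nu+2)}$.*

*Proof.* (a) The Cauchy–Schwarz inequality and (2) give $m(\nu)^2\ge m(\nu-\frac12)\,m(\nu+\frac12)=\frac2\pi(\nu+\frac12)$. Applying this at $\nu+1$ and using (2) again,

$$m(\nu)^2\le\frac2\pi\cdot\frac{(\nu+1)^2}{\nu+3/2}=\frac2\pi\Big(\nu+\frac12+\frac1{4\nu+6}\Big)\le\frac2\pi\Big(\nu+\frac35\Big).$$

(b) Write $m=m(\nu)\ge1$. As functions of $z$, the first two expressions are distribution functions with densities $\operatorname{sech}^{\nu+1}(z/m)$ and $\operatorname{sech}^2z$. The logarithm of the ratio of these densities starts at $0$ and has derivative

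$$\tanh z\cdot\Big(2-\frac{\nu+1}{m}\cdot\frac{\tanh(z/m)}{\tanh z}\Big).$$

The bracket is nonincreasing, because $x(\ln\tanh x)'=2x/\sinh2x$ is decreasing. Hence the logarithm is first nonnegative and then nonpositive. Observation 1 gives the first inequality.

For the second, let $\phi(z)=\Psi'(z)/\tanh'(z)=e^{-\pi z^2/4}\cosh^2z$. Its logarithmic derivative $2\tanh z-\pi z/2$ changes sign once, from positive to negative, and is negative at $z_0=1.26$. Put $\kappa=\phi(z_0)=1.0424\ldots$, which exceeds $\phi(0)=1$.

Then $\Psi-\kappa\tanh$ starts at $0$, decreases, increases until $z_0$, and decreases afterwards. Since $\Psi(z_0)<0.886<0.887<\kappa\tanh z_0$, it is never positive.

(c) Let $M=\sqrt{2(\nu+1)/\pi}$, which is at least $m(\nu)$ by (a). Since $\operatorname{sech}t\ge e^{-t^2/2}$, the integral is at least $\Psi(wM)/M\ge\Psi(z)/M$. □

## 4 Bounding the Accuracy of a Mixed Committee

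When all weights are scaled towards zero, the gain of a committee is $\mathbb E|\sum_iw_ir_i|$ to first order, by (1). If worker $i$ receives a share $\lambda_i$ of the wages, the same money buys $1/\lambda_i$ copies of him. Our first theorem says that, to first order, one of these purchases is at least as good as the committee.

**Theorem 1.** *Let $x_1,\dots,x_n>0$, and let $\lambda_1,\dots,\lambda_n>0$ sum to $1$. Then*

$$\mathbb E\Big|\sum_ix_ir_i\Big|\le\max_i\ x_i\,m(1/\lambda_i).$$

*Equality holds when $n$ is odd, the $x_i$ are equal, and every $\lambda_i$ is $1/n$.*

*Proof.* Let $f=\operatorname{sgn}(\sum_ix_ir_i)$. We move the voters from ignorance to certainty along the path

$$\theta_i(t)=\operatorname{arcosh}(e^{\lambda_it}),\qquad 0\le t<\infty .$$

On this path, simultaneously for every $i$,

$$\prod_j\operatorname{sech}\theta_j=e^{-t}=(\operatorname{sech}\theta_i)^{1/\lambda_i}.$$

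The mean $\mathbb E_{\theta(t)}f$ rises from $0$ to $1$. Using (1) and $\cosh\ge1$, we obtain

$$1=\sum_i\int_0^\infty\frac{\partial\,\mathbb E_\theta f}{\partial\theta_i}\,\theta_i'(t)\,dt\ \ge\ \sum_iI_i\int_0^\infty(\operatorname{sech}s)^{1+1/\lambda_i}\,ds=\sum_i\frac{I_i}{m(1/\lambda_i)} .$$

Consequently,

$$\mathbb E\Big|\sum_ix_ir_i\Big|=\sum_ix_iI_i=\sum_ix_i\,m(1/\lambda_i)\cdot\frac{I_i}{m(1/\lambda_i)}\le\max_ix_i\,m(1/\lambda_i).$$

The equality case is the identity $m(n)=\mathbb E|r_1+\dots+r_n|$. □

The same first-order quantity controls the gain at all accuracies.

**Theorem 2.** *Every nonempty committee satisfies $g(C)\le\Psi\big(\mathbb E|\sum_iw_ir_i|\big)$.*

*Proof.* Let $f=\operatorname{sgn}(\sum_iw_ir_i)$ and $Y_i=\sum_{j\ne i}w_jr_j$. Put $p(t)=\frac d{dt}\mathbb E_{tw}f$. By (1),

$$p(t)=\prod_j\operatorname{sech}(tw_j)\cdot\sum_iw_i\,\mathbb E\Big[D_if\cdot\frac{\cosh(tY_i)}{\cosh(tw_i)}\Big].$$

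This is a probability density on $[0,\infty)$. It satisfies $\int_0^1p=g(C)$ and $p(0)=z$, where $z=\mathbb E|\sum_iw_ir_i|$.

We claim that $p$ is log-convex as a function of $s=t^2$. Recall that

$$\cosh x=\prod_{k\ge1}\Big(1+\frac{4x^2}{(2k-1)^2\pi^2}\Big).$$

For $|y|\le w$, the ratio $\cosh(ty)/\cosh(tw)$ is thus a product of factors $(1+\alpha s)/(1+\beta s)$ with $0\le\alpha\le\beta$. The logarithm of such a factor has second derivative

$$\Big(\frac{\beta}{1+\beta s}\Big)^2-\Big(\frac{\alpha}{1+\alpha s}\Big)^2\ge0 .$$

So the ratio is log-convex in $s$, and taking $y=0$ covers $\operatorname{sech}(tw)$. Whenever $D_if>0$ we have $|Y_i|\le w_i$. Sums and products of log-convex functions are log-convex, which proves the claim.

Now let $q(t)=ze^{-\pi z^2t^2/4}$, another probability density. The function $\ln(p/q)$ is convex in $s$ and vanishes at $0$, so it is first nonpositive and then nonnegative. Observation 1 gives $g(C)\le\int_0^1q=\Psi(z)$. □

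**Corollary 1.** *Every nonempty committee $C$ with positive prices has a member $i$ such that, with $\nu=c(C)/c_i\ge1$,*

$$g(C)\le\Psi\big(w_i\,m(\nu)\big).\tag{4}$$

*In particular, $G(\nu,w_i)\ge\max\{g(C)/1.043,\ g(C)-g(C)^3/3\}$.*

*Proof.* For (4), combine Theorems 1 and 2 with $\lambda_j=c_j/c(C)$. Let $z=w_im(\nu)$, so that $z\ge\Psi(z)\ge g(C)$. The remaining bounds follow from Lemma 2(b) and $\tanh x\ge x-x^3/3$. □

## 5 Utility Approximation with a Single Skill Level

We now return to whole workers and subtract their wages.

**Theorem 3.** *In a thick market, let $C$ be a nonempty committee and let $\sigma=\max_{i\in C}c_i/c(C)$. Then*

$$U(C)\le\big(1+\min\{\sigma,\tfrac18\}\big)\,U^{\rm hom}.$$

*In particular, $U^{\rm hom}\ge\frac89U^*$.*

The proof needs a way to round the real size in Corollary 1. Let $\bar G(\mu,w)$ be the piecewise linear function of $\mu\ge0$ that agrees with $G(\mu,w)$ at odd integers, with the piece on $[1,3]$ extended to $[0,1]$. It is concave by (3). For $\mu\ge1$, it is the expected gain of a lottery over two consecutive odd sizes with mean $\mu$. With $\varepsilon=\tanh w$,

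$$\bar G(\mu,w)=\varepsilon+\frac{\mu-1}4\,\varepsilon(1-\varepsilon^2)\qquad(0\le\mu\le3).\tag{5}$$

**Lemma 3 (Rounding).** *Let $\nu\ge1$, $w>0$ and $\rho=\max\{\frac89,\frac{\nu}{\nu+1}\}$. Then $\bar G(\rho\nu,w)\ge\rho\,\Psi(w\,m(\nu))$.*

*Proof.* Put $\mu=\rho\nu$ and $z=w\,m(\nu)$. Let $k$ be the smallest odd integer with $k\ge\max\{3,\mu\}$, and define

$$\bar m=m(k)\,\frac{k+\mu}{2k}.$$

By (2), $\bar m$ is the value at $\mu$ of the line through $(k-2,m(k-2))$ and $(k,m(k))$. We first show that

$$\bar G(\mu,w)\ge\bar m\int_0^w\operatorname{sech}^{\nu+1}t\,dt.\tag{6}$$

If $\mu<1$, then (5) gives $\bar G(\mu,w)\ge\frac{3+\mu}4\varepsilon=\bar m\int_0^w\operatorname{sech}^2t\,dt$, and (6) follows.

If $\mu\ge1$, write $\mu=n+2q$ with $n=k-2$. Let $N$ equal $n+2$ with probability $q$ and $n$ otherwise. Jensen's inequality gives

$$\bar G(\mu,w)=\int_0^w\mathbb E\big[m(N)\operatorname{sech}^{N+1}t\big]\,dt\ge\bar m\int_0^w\operatorname{sech}^{b+1}t\,dt,$$

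where

$$b=\frac{\mathbb E[N\,m(N)]}{\mathbb E[m(N)]}=\mu+\frac{2q(1-q)}{n+1+q}.$$

Clearly $b\le\mu+\frac14$. Also $b\le\frac98\mu$, since $n\ge1$ and

$$(2+q)(1+2q)-16q(1-q)=18q^2-11q+2>0 .$$

If $\nu\le8$ then $\nu=\frac98\mu$, and if $\nu>8$ then $\nu=\mu+\rho>\mu+\frac14$. In both cases $b\le\nu$, which proves (6).

*Case $\nu>8$.* The AM–GM inequality and Lemma 2(a) give $\bar m^2\ge m(k)^2\mu/k\ge2\mu/\pi$. By (6) and Lemma 2(c),

$$\bar G(\mu,w)\ge\sqrt{\frac{\mu}{\nu+1}}\;\Psi(z)=\rho\,\Psi(z).$$

*Case $\nu\le8$.* Lemma 2(a) gives $m(\nu)^2\le\frac{9}{4\pi}(\mu+\frac8{15})$. The AM–GM inequality gives $(k+\mu)^2\ge4(k-\frac8{15})(\mu+\frac8{15})$. Therefore

$$\frac{\bar m^2}{m(\nu)^2}\ge\frac{4\pi}9\cdot\frac{m(k)^2\,(k-\frac8{15})}{k^2}.$$

For $k=3$, the right side is $37\pi/135>0.861$. For $k\ge5$, Lemma 2(a) shows that it is at least $\frac89\big(1-\frac1{30k}-\frac4{15k^2}\big)>0.87$. On the other hand, $(1.043\cdot\frac89)^2<0.860$. By (6) and Lemma 2(b),

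$$\bar G(\mu,w)\ge\frac{\bar m}{m(\nu)}\,G(\nu,w)\ge\frac89\,\Psi(z).\qquad\square$$

*Proof of Theorem 3.* Rescale money so that $R=1$, and let $u=U^{\rm hom}\in[0,1)$. Every level, with weight $w$ and price $c$, satisfies

$$\bar G(\mu,w)-\mu c\le u\tag{7}$$

at odd integers $\mu$, and hence for all $\mu\ge1$.

Suppose first that $\sigma<\frac18$. Take $i$ and $\nu$ from Corollary 1. Then $\nu\ge1/\sigma>8$, so $\rho=\nu/(\nu+1)$ and $\rho\nu\ge1$. By (4), Lemma 3 and (7),

$$\rho\,U(C)\le\rho\,\Psi(w_im(\nu))-\rho\nu c_i\le\bar G(\rho\nu,w_i)-\rho\nu c_i\le u.\tag{8}$$

Thus $U(C)\le(1+1/\nu)u\le(1+\sigma)u$.

It remains to prove $U(C)\le\frac98u$ for every $C$. Now $\rho\nu$ may be less than $1$, so we modify the committee until (7) holds for all $\mu\ge0$. Define $\varepsilon_0\in[0,1)$ and $c_0$ by

$$\frac{3\varepsilon_0+\varepsilon_0^3}4=u,\qquad c_0=\varepsilon_0-u=\frac{\varepsilon_0(1-\varepsilon_0^2)}4 .$$

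Replace each member with $\varepsilon_i>\varepsilon_0$ by a fictitious worker of edge $\varepsilon_0$ and price $c_0$. Call the result $C'$. By Lemma 1, each replacement lowers the gain by at most $\varepsilon_i-\varepsilon_0$. It lowers the wages by at least that amount, since (7) at $\mu=1$ gives $c_i\ge\varepsilon_i-u$. Hence $U(C')\ge U(C)$.

If $u=0$, all members of $C'$ have zero edge and price, so $U(C)\le0$. Otherwise all their edges and prices are positive, and each satisfies (7) for all $\mu\ge0$:

- For an original member, (5) gives $\bar G(0,w_i)=(3\varepsilon_i+\varepsilon_i^3)/4\le u$. Linearity extends (7) to $[0,1]$.
- For a fictitious member, (5) shows that (7) is an equality on $[0,3]$. Concavity gives it for larger $\mu$.

So (8) applies to $C'$, with $i$ and $\nu$ from Corollary 1 and $\rho\ge\frac89$ from Lemma 3. We conclude that $U(C)\le U(C')\le\frac98u$. □

The theorem also limits the advantage of the optimal auction in a large market.

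**Corollary 2.** *Consider the auction of [7] with a fixed reward, $L$ fixed accuracies in $(1/2,1)$, and $s$ workers per level. Suppose that private costs are independent, and that those of level $\ell$ follow a fixed distribution whose support has minimum $\underline c_\ell>0$. Let $\mathrm{OPT}_s$ be the best expected utility of a truthful, individually rational policy. For every $\eta>0$ and all large $s$, posting one price to one level and taking a simple majority earns at least $\frac89\mathrm{OPT}_s-\eta$ in expectation.*

*Proof.* Consider the thick market with prices $\underline c_\ell$. Individual rationality forces a payment of at least $\underline c_\ell$ to each hired worker of level $\ell$. Thus $\mathrm{OPT}_s\le U^*\le\frac98U^{\rm hom}$.

If $U^{\rm hom}=0$, hire nobody. Otherwise let $n$ workers of level $\ell$ attain it. Offer $\underline c_\ell+\eta/(2n)$ to that level. Hire the first $n$ workers who accept, in a fixed order, and hire nobody if fewer accept. This policy is truthful. With probability tending to $1$ it earns $U^{\rm hom}-\eta/2$, and otherwise it earns $0$. □

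*Remark.* Theorem 3 needs its supply assumption. Suppose that $L$ is odd and each level has only one worker. If the prices are negligible and the edges are small and nearly equal, hiring everyone earns about $m(L)=\Theta(\sqrt L)$ times as much as hiring one worker.

## 6 Markets in Which Mixing Pays

**Observation 2.** *Some thick market with two levels has $U^{\rm hom}<0.997\,U^*$.*

*Proof.* Let $R=1000$. Experts have accuracy $0.96$ and price $35$. Novices have accuracy $0.85$ and price $13$. By (3), the best committee of experts has size $3$ and utility $885.656$. The best committee of novices has size $7$ and utility less than $884.8$.

Now hire one expert and three novices, and follow the expert unless all three contradict him. The error probability is

$$0.04\,(1-0.85^3)+0.96\cdot0.15^3=0.018675 .$$

The utility is $962.65-74=888.65$, and $885.656/888.65<0.997$. □

No fixed number of levels suffices for exact optimality.

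**Theorem 4.** *For every $L$, some thick market with $L$ levels has a unique optimal committee, and this committee contains every level.*

*Proof.* For $\ell=0,\dots,L-1$, give level $\ell$ the *score* $4^\ell$, the weight $M4^\ell$ and the price $4^\ell+\frac1{2L}$. Let $H=\sum_\ell4^\ell$ and $R=e^{M(2H-1)}$, where $M$ will be large. Write $v(S)$ for the total score of a set $S$ of workers, and define

$$\tau(C)=\min\{v(S):S\subseteq C,\ v(S)\ge v(C)/2\}.$$

The probability that exactly the members of $S$ are wrong is $e^{-2Mv(S)}\prod_{i\in C}a_i$. Hence $1-A(C)=\Theta(e^{-2M\tau(C)})$ for fixed $C$ as $M\to\infty$. The loss

$$R-U(C)=2R\,(1-A(C))+c(C)$$

therefore tends to $c(C)$ if $\tau(C)\ge H$, and to infinity otherwise.

Let $C_0$ contain one worker of level $0$ and two of every other level. Then $v(C_0)=2H-1$, $\tau(C_0)=H$ and $c(C_0)<2H$. For large $M$, it beats every committee that costs at least $2H$, and only finitely many committees cost less. So it suffices to show that $C_0$ is the unique cheapest committee with $\tau\ge H$.

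Suppose that $\tau(C)\ge H$ and $c(C)<2H$, so that $v(C)\le2H-1$. Let $S$ attain $\tau(C)$, and let $j\in S$ have the smallest score, say $4^k$. By minimality, $S\setminus\{j\}$ has less than half of the total score. Its complement then has more than half, and so has score at least $v(S)$. Thus

$$v(C)\ge2v(S)-4^k .$$

The number $v(S)\ge H$ is a multiple of $4^k$, while $H$ has remainder $(4^k-1)/3$ modulo $4^k$. If $k\ge1$, this gives $v(S)>H+\frac23\cdot4^k$ and $v(C)>2H$, a contradiction. Hence $k=0$, $v(S)=H$ and $v(C\setminus S)=H-1$.

The price of $C$ is now $2H-1+|C|/(2L)$. The base-$4$ expansion is the unique way to write an integer as a sum of the fewest powers of $4$. Applying this to $H$ and $H-1$ shows that $C_0$ is the unique cheapest choice. □

## 7 Conclusion

We studied the value of mixing skill levels for a balanced binary question with independent workers. In a thick market, exact optimality can require every level, yet one level and a simple majority always secure $8/9$ of the optimal utility. The proof compares a mixed committee with copies of one of its own members.

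The best constant remains open. We also do not know whether the loss in Corollary 1 can be removed, so that $g(C)\le\max_iG(c(C)/c_i,w_i)$ at all accuracies. Theorem 1 proves this to first order for small weights. If it holds in general, the entire benefit of mixing comes from rounding committee sizes to odd integers.
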